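# How much can regularisation help tail-averaged temporal difference learning? Matching upper and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much ridge regularisation can improve temporal difference (TD) learning with linear features and i.i.d. samples. Consider regularised TD with parameter $\lambda$, averaged over the last $N$ of $2N$ iterates, with $N$ beyond a burn-in threshold. We first find its mean squared error on every instance, up to absolute constants. We then compare it, instance by instance, with optimally tuned unregularised TD. Against non-increasing step-sizes, the largest possible ratio of the two errors is $\Theta(1+\lambda^{-2}N^{-2/3})$. Against arbitrary step-sizes, it is $1+\lambda^{-2}N^{-1}$ up to logarithmic factors. In particular, there are problems on which regularised TD has error $\tilde O(N^{-2})$ while every unregularised schedule has error $\Omega(1/N)$. This last separation needs a larger step-size than Patil et al. allow. Under their step-size condition, a universal warm-up schedule matches regularised TD on every instance.

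## 1 Introduction

TD learning [16] with linear features [17] estimates the solution $\theta^\star$ of a linear system $A\theta=b$ from sampled transitions. Patil, Prashanth, Nagaraj and Precup [14] proved an $O(1/N)$ bound for tail-averaged TD with a universal step-size. They also proposed a regularised variant that targets $(A+\lambda I)^{-1}b$, and argued that it is preferable when the features are ill-conditioned.

Their argument compares two upper bounds, and it does not separate the algorithms (see Remark 1). This leaves two questions. Is there a problem on which regularised TD beats every tuning of unregularised TD? If so, how large can the improvement be?

We answer both. Define the *gain* as the largest ratio, over all problem instances, of the error of the best unregularised run to the error of the regularised run. Our contributions are the following, and Table 1 summarises them.

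*Error of regularised TD:* We give upper and lower bounds that agree up to absolute constants on every instance.

*Non-increasing step-sizes:* We find the gain up to absolute constants. It can be polynomial in $N$ even under the step-size condition of [14], and this holds for every discount factor.

*Arbitrary step-sizes:* We find the gain up to logarithmic factors. It is bounded when the regularised step-size $\gamma$ is at most $\lambda$, as in [14]. With larger step-sizes, unregularised TD may need nearly $N^2$ samples to match $N$ regularised updates.

**Table 1.** Gain at equal sample sizes, under Assumptions 1–4.

| Unregularised competitor | Gain | Maximum over $\gamma\le\lambda$ | Maximum over all $\gamma,\lambda$ |
|---|---|---|---|
| Constant or non-increasing step-sizes | $\Theta(1+\lambda^{-2}N^{-2/3})$ | $\Theta(N^{1/3}/\log N)$ | $\Theta(N^{4/3}/\log^2N)$ |
| Arbitrary step-sizes | $\tilde\Theta(1+\lambda^{-2}N^{-1})$ | $\Theta(1)$ | $\tilde\Theta(N)$ |

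**Related work.** Finite time bounds for averaged TD appear in [3, 7, 14, 15]. Kobeissi and Berthier [6] obtained an eigenvalue-free $O(1/N)$ bound on the value error that is sharp in the worst case, together with the exact range of stable step-sizes. Li et al. [9] used the regularised update of [14] to remove problem-dependent tuning under Markov sampling. These works do not compare the actual errors of the two algorithms on a common instance.

Instance-wise comparisons are known for least squares, where the benchmark is batch ridge regression. They cover gradient flow [2], one-pass stochastic gradient descent (SGD) [19] and gradient descent [18]. Neu and Rosasco [13] relate weighted averaging to ridge regression. Closest to our question is Kahalé [5], who shows that tail-averaged SGD with initial regularisation has excess risk within a $\log^2$ factor of ridge regression. We compare two online algorithms, allow a non-symmetric $A$, and assume no relation between noise and signal. To our knowledge, the order of the gain was not known even for least squares.

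Some of our ingredients have precedents. Lemma 1(a) is a form of the gradient splitting identity of [12], and Lemma 2 is a standard type of expansion [1, 4]. Trading weight decay for exponentially increasing step-sizes appears in [11] for scale-invariant networks. Example 1 combines a spike with many flat directions, as does the hard instance for gradient descent in [18]. Cyclic chains were used for oracle lower bounds in [8].

Section 2 gives the model, and Sections 3 and 4 state the results. Section 5 outlines the proofs, Section 6 gives them in full, and Section 7 concludes.

## 2 TD with linear function approximation

An *instance* consists of a finite Markov chain $P$ with stationary distribution $\rho$, a discount factor $\beta\in[0,1)$, rewards, and features $\phi(s)\in\mathbb R^d$. Our examples use rewards $r(s,s')$. These fit the MDP model of [14] by letting the action name the next state.

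For a sample $(s_t,r_t,s'_t)$, write $\phi_t=\phi(s_t)$ and $\phi'_t=\phi(s'_t)$, and let
$$a_t=\phi_t(\phi_t-\beta\phi'_t)^\top,\qquad f_t(\theta)=r_t\phi_t-a_t\theta .$$
Put $A=\mathbb Ea_t$, $b=\mathbb E[r_t\phi_t]$, $\tilde a_t=a_t-A$ and $\mathcal E(x)=x^\top Ax$. The TD fixed point is $\theta^\star=A^{-1}b$. We drop the index $t$ for a generic sample.

Norms are Euclidean. For matrices $D_t$, we write $D^{t:k}=D_t\cdots D_k$, which is $I$ if $t<k$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only.

## 3 Regularised TD learning

### 3.1 Basic algorithm

The algorithm of [14], started at zero and averaged over the second half of the run, is
$$\hat\theta_t=(1-\gamma\lambda)\hat\theta_{t-1}+\gamma f_t(\hat\theta_{t-1}),\qquad \mathsf R_{\rm reg}=\mathbb E\Big\|\frac1N\sum_{t=N+1}^{2N}\hat\theta_t-\theta^\star\Big\|^2 .$$
Let
$$L=A+\lambda I,\qquad \theta_\lambda=L^{-1}b,\qquad u=L^{-1}\theta^\star,\qquad \epsilon_t=f_t(\theta_\lambda)-\lambda\theta_\lambda .$$
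Then $\theta_\lambda=Au$, $\theta^\star-\theta_\lambda=\lambda u$ and $\mathbb E\epsilon_t=0$. We also write $\omega=1-\gamma\lambda$, $C_t=\omega I-\gamma a_t$ and $C=\mathbb EC_t=I-\gamma L$.

### 3.2 Finite time bounds

The following assumptions hold throughout.

**Assumption 1.** The chain is irreducible.

**Assumption 2.** The samples are i.i.d., with $s_t\sim\rho$ and $s'_t\sim P(s_t,\cdot)$.

**Assumption 3.** Rewards are bounded, $\|\phi(s)\|\le1$, and $B=\mathbb E[\phi\phi^\top]$ is invertible.

**Assumption 4.** $\gamma,\lambda\in(0,\frac14]$ and $\gamma\lambda N\ge3\log(1/\lambda)$.

The first three describe the setting of [14], with normalised features. The fourth is a burn-in condition that makes the initial error negligible without any knowledge of $A$. It implies
$$\omega^{N/3}\le\lambda,\qquad \gamma\lambda N\ge4,\qquad \lambda N\ge16,\qquad N>64. \tag{1}$$

Define three positive semidefinite quadratic forms:
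$$h(x)=\mathbb E\|L^{-1}\tilde ax\|^2,\qquad S(x)=\gamma\sum_{i\ge0}\mathbb E\,h(C^{i:1}x),\qquad q(x)=\|L^{-1}x\|^2+\gamma S(x).$$

**Theorem 1 (Two-sided bound in expectation).** On every instance,
$$\mathsf R_{\rm reg}\asymp\lambda^2\|u\|^2+\frac{\mathbb E\,q(\epsilon)}N .$$

*Proof.* See Section 6.2.

**Remark 1.** The bounds in [14] depend on $(1-\beta)\lambda_{\min}(B)$ without regularisation and on $\mu+\lambda$ with it, where the proof uses $\mu=\lambda_{\min}((A+A^\top)/2)$. The first quantity enters only through a one-step contraction. Lemma 1(b) gives the contraction factor $1-\eta\mu$ for unregularised TD with any step-size $\eta\le\frac12$. Dependence on $\mu$ is therefore available to both algorithms.

**Remark 2.** The step-size condition of [14] is $\gamma\le\lambda/(\lambda+1+\beta)^2$, which implies $\gamma\le\lambda$. Their choice $\lambda=N^{-1/2}$ gives $\gamma\lambda N\le1$ and lies just outside Assumption 4. For large $N$, the choice $\lambda=3\sqrt{\log N/N}$ and $\gamma=\lambda/6$ satisfies both conditions.

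## 4 Comparison with unregularised TD

### 4.1 Basic algorithm

We give the competitor $2M$ samples, where $M\ge N$. It uses deterministic step-sizes $\eta_t\in[0,1]$ and deterministic weights $w_t\ge0$ that sum to one:
$$\theta_0=0,\qquad\theta_t=\theta_{t-1}+\eta_tf_t(\theta_{t-1}),\qquad \mathsf R(\eta,w)=\mathbb E\Big\|\sum_{t=0}^{2M}w_t\theta_t-\theta^\star\Big\|^2 .$$
This includes the last iterate, early stopping, full averaging and every tail average. Define
$$\mathsf G_{\rm all}=\sup_{\text{instances with }\mathsf R_{\rm reg}>0}\frac{\inf_{\eta,w}\mathsf R(\eta,w)}{\mathsf R_{\rm reg}} .$$
Define $\mathsf G_\downarrow$ in the same way, with $\eta$ restricted to be non-increasing. In both definitions the competitor may be tuned to the instance. In our upper bounds, it uses the tail weights $w_t=\mathbf 1\{t>M\}/M$ and step-sizes that do not depend on the instance.

### 4.2 Bounds for non-increasing step-sizes

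**Theorem 2 (Gain over non-increasing step-sizes).**

(a) Tail-averaged TD with the constant step-size $\min\{1/(\lambda M),M^{-2/3}\}$ satisfies, on every instance,
$$\mathsf R(\eta,w)\lesssim\big(1+\lambda^{-2}M^{-2/3}\big)\,\mathsf R_{\rm reg}.$$

(b) If $N\le M\le\lambda N^2$, and in particular if $M=N$, then
$$\mathsf G_\downarrow\asymp1+\lambda^{-2}M^{-2/3}.$$

(c) If $\lambda^2N\ge1$, the conclusion of (b) holds for all $M\ge N$, even when the supremum is restricted to any one discount factor $\beta\in[0,1)$.

*Proof.* See Sections 6.3 and 6.4.

The lower bounds use the following family. Let $\kappa=M^{-1/3}\le\frac14$. A state is a triple $(i,\sigma,\xi)$. Under $\rho$, the *group* $i\in\{1,\dots,n\}$ has probability $p_i$, and $\sigma,\xi$ are independent uniform signs. A transition keeps the group and redraws both signs. Set
$$\phi(i,\sigma,\xi)=\tfrac12(\sigma,\sqrt\kappa\,\xi,e_i)\in\mathbb R^{2+n},\qquad\theta^\circ=(1,\kappa,0,\dots,0),$$
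$$r(s,s')=(\phi(s)-\beta\phi(s'))^\top\theta^\circ+g(s).$$
A direct calculation gives
$$A=\tfrac14\operatorname{diag}\big(1,\ \kappa,\ (1-\beta)p_1,\dots,(1-\beta)p_n\big). \tag{2}$$
All our examples are first described as reducible chains. Lemma 3 makes them irreducible.

**Example 1.** Take any $\beta$, and let $n=M$, $p_i=1/M$ and $g=0$.

**Example 2.** Take $\beta=1-\kappa$. Let $p_i=2^{-i}$ for $i<n$ and $p_n=2^{-(n-1)}$, where $n$ is the least integer with $p_n\le\kappa^2$. Put
$$p_*=\min\{\tfrac14,\kappa\lambda N\},\qquad U=\{i:p_i\ge p_*\},\qquad Z=\sum_{i\in U}p_i,$$
$$g(i,\sigma,\xi)=\frac{2\lambda}Z\mathbf 1\{i\in U\}(\sigma+\sqrt\kappa\,\xi).$$

**Remark 3.** Take $M=N$ in Example 1, with the tuning of Remark 2. Regularised TD has error $O(\log N/N)$, while every non-increasing schedule has error $\Omega(N^{-2/3})$. This confirms the benefit for ill-conditioned features suggested in [14]. Taking $\beta=0$ gives the same separation for least squares SGD with and without weight decay.

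### 4.3 Bounds for arbitrary step-sizes

**Theorem 3 (Gain over arbitrary step-sizes).**

(a) Tail-averaged TD with the warm-up schedule $\eta_t=M^{-1}\lambda^{-\min\{t/M,1\}}$ satisfies, on every instance,
$$\mathsf R(\eta,w)\lesssim\Big(1+\frac{\log(1/\lambda)}{\lambda^2M}\Big)\mathsf R_{\rm reg}\le\Big(1+\frac\gamma\lambda\Big)\mathsf R_{\rm reg}.$$

(b) There is an instance, depending only on $N$ and $M$, on which
$$\inf_{\eta,w}\mathsf R(\eta,w)\gtrsim\frac1M\qquad\text{and}\qquad\mathsf R_{\rm reg}\lesssim\lambda^2(\log\log N)^4$$
for every $(\gamma,\lambda)$ satisfying Assumption 4. It has $d=O(\log\log N)$, its value function is exactly linear in the features, and $B$ has condition number $2$.

Moreover,
$$1+\frac1{\lambda^2M(\log\log N)^4}\lesssim\mathsf G_{\rm all}\lesssim1+\frac{\log(1/\lambda)}{\lambda^2M}.$$

*Proof.* See Sections 6.3 and 6.5.

**Example 3.** Let $\beta=1-1/M$, $J=\lceil\log_2\log_2N\rceil$ and $p=1/(J+1)\le\frac14$. Define time scales
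$$T_l=N^{1-2^{-l}}\quad(0\le l\le J),\qquad T_{J+1}=M.$$
Then $T_{l+1}^2=NT_l$ for $l<J$, and $T_J\ge N/2$.

The chain has closed blocks $l=0,\dots,J$. Each block has probability $p$, and $\rho$ is uniform within it. Each block has its own feature coordinates, which vanish on the other blocks.

- A state in block $l$ has a sign $\sigma$, which flips with probability $1/T_{l+1}$ at each transition. The corresponding *sign coordinate* of the feature is $\sigma/\sqrt2$.
- For $l\ge1$, the state also has a position $z$ on a cycle of length $K_l=\lceil\sqrt{T_l}\rceil\ge3$, which advances by one at each transition. The two *cycle coordinates* are $(\cos z\alpha_l,\sin z\alpha_l)/\sqrt2$, where $\alpha_l=2\pi/K_l$.

In block $0$, let $\theta^\star$ equal $(pN)^{-1/2}$. In block $l\ge1$, let it equal $(T_l^{-1/2},0)$ on the cycle coordinates and zero on the sign coordinate. The reward is $r(s,s')=(\phi(s)-\beta\phi(s'))^\top\theta^\star$, so the value function is $\phi^\top\theta^\star$.

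**Remark 4.** With $\gamma=\frac14$ and $\lambda=12\log N/N$, regularised TD has error $\tilde O(N^{-2})$ in Example 3. An unregularised run that matches it on all instances thus needs $\tilde\Omega(N^2)$ samples, and by (a), $\tilde O(N^2)$ suffice. In this example $B$ is diagonal with entries $p/4$ and $p/2$. The same separation therefore holds for the $\rho$-weighted error of the value function.

## 5 Proof ideas

### 5.1 Theorem 1 and the upper bounds (*Sketch*)

The variance of an averaged iterate is an exact sum of contributions from individual samples. For regularised TD, a constant fraction of the samples each contribute about $\mathbb Eq(\epsilon)/N^2$, up to a transient that is dominated by the bias.

A TD step with a smaller step-size is a convex combination of the identity and a larger step. Hence $S$ is also an approximate Lyapunov function for unregularised TD, and the noise $\epsilon$ costs the competitor no more than it costs regularised TD. The main extra cost is the sampling noise generated while the iterate travels from $0$ to $\theta^\star$.

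### 5.2 The lower bounds (*Sketch*)

This transient noise enters directions in which $A$ is small. Regularised TD erases it at rate $\gamma\lambda$, whereas unregularised TD retains it.

In Examples 1 and 2, learning the second coordinate requires a total step-size $\tau\gtrsim1/\kappa$. A non-increasing schedule must then begin with steps of size $\gtrsim\tau/M$. Groups of total probability $\gtrsim1/(\kappa\tau)$ retain the resulting noise, which gives error $\gtrsim1/(\kappa M)=\kappa^2$.

A warm-up avoids this by finishing the transient before taking large steps. Example 3 prevents that. Its cycle coordinates rotate at speed about $T_l^{-1/2}$ but decay only at rate about $1/T_l$. The regularisation bias is governed by the first quantity and the length of the transient by the second. Whatever time scale the competitor averages over, some block has produced noise that is not yet forgotten.

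## 6 Convergence analysis

### 6.1 Preliminaries

Irreducibility is not used in the error bounds below. We need only that $\rho$ is stationary, so they apply to the examples as described.

**Lemma 1.** For all $x\in\mathbb R^d$:

(a) $\|a\|\le2$ and $\mathbb E\|ax\|^2=\|Ax\|^2+\mathbb E\|\tilde ax\|^2\le2\mathcal E(x)$.

(b) For $0\le\eta\le\frac12$,
$$\mathbb E\|(I-\eta a)x\|^2\le\|x\|^2-\eta\mathcal E(x),\qquad \mathbb E\|C_1x\|^2\le\omega^2\|x\|^2-\gamma\mathcal E(x).$$
The same bounds hold for $I-\eta A$ and $C$.

(c) $\|L\|\le3$, $\|L^{-1}\|\le1/\lambda$ and $\|Lx\|^2\le3\mathcal E(x)+\lambda^2\|x\|^2$.

(d) Both $S(x)$ and $q(x)$ are at most $2\|L^{-1}\|^2\|x\|^2$. If $x$ lies in a subspace that is almost surely invariant under $a$, then $L$ may be replaced by its restriction to that subspace.

*Proof.* The variables $v=\phi^\top x$ and $v'=\phi'^\top x$ have the same law. Hence
$$\mathbb E\|ax\|^2\le\mathbb E(v-\beta v')^2=2\mathcal E(x)-(1-\beta^2)\mathbb Ev^2,$$
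which gives (a). For (b), expand the squares and use (a), $2(1-\eta)\ge1$ and $2(\omega-\gamma)\ge1$. Jensen's inequality gives the deterministic versions. Part (c) follows from (a) and
$$\|Lx\|^2=\|Ax\|^2+2\lambda\mathcal E(x)+\lambda^2\|x\|^2.$$
For (d), part (a) gives $h(x)\le2\|L^{-1}\|^2\mathcal E(x)$. Telescoping (b) gives $\gamma\sum_i\mathbb E\,\mathcal E(C^{i:1}x)\le\|x\|^2$. This bounds $S$, and $1+2\gamma\le2$ then bounds $q$. All vectors involved stay in any invariant subspace containing $x$. ∎

The next lemma covers both algorithms. Consider $\theta_t=D_t\theta_{t-1}+\eta_tr_t\phi_t$ with $\theta_0=0$, where either $D_t=I-\eta_ta_t$, or $D_t=C_t$ and $\eta_t=\gamma$. Let $\bar\theta=\sum_tw_t\theta_t$, and define
$$G_k=\sum_{t\ge k}w_tD^{t:k+1},\qquad F_k=\mathbb EG_k,$$
$$\zeta_k=f_k(\mathbb E\theta_{k-1})-\mathbb Ef_k(\mathbb E\theta_{k-1})=\epsilon_k-\tilde a_k(\mathbb E\theta_{k-1}-\theta_\lambda).$$

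**Lemma 2 (Bias-variance decomposition).** We have
$$\mathbb E\|\bar\theta-\theta^\star\|^2=\|\mathbb E\bar\theta-\theta^\star\|^2+\sum_{k\ge1}\eta_k^2\,\mathbb E\|G_k\zeta_k\|^2. \tag{3}$$
For deterministic $x$,
$$\mathbb E\|G_kx\|^2=\|F_kx\|^2+\sum_{j>k}\eta_j^2\,\mathbb E\|F_j\tilde a_jD^{j-1:k+1}x\|^2. \tag{4}$$
In particular, $\mathbb E\|G_k\zeta_k\|^2\ge\mathbb E\|F_k\zeta_k\|^2$.

*Proof.* Subtracting means gives
$$\theta_t-\mathbb E\theta_t=D_t(\theta_{t-1}-\mathbb E\theta_{t-1})+\eta_t\zeta_t,$$
so $\bar\theta-\mathbb E\bar\theta=\sum_k\eta_kG_k\zeta_k$. The vector $\zeta_k$ is centred and depends only on sample $k$, while $G_k$ depends only on later samples. The summands are therefore orthogonal, which proves (3).

With $\bar D_t=\mathbb ED_t$, telescoping gives
$$D^{t:k+1}=\bar D^{t:k+1}-\sum_{j=k+1}^t\eta_j\bar D^{t:j+1}\tilde a_jD^{j-1:k+1}.$$
Thus $G_kx=F_kx-\sum_{j>k}\eta_jF_j\tilde a_jD^{j-1:k+1}x$. The terms of this sum are martingale differences, which proves (4). The last claim follows by conditioning on $\zeta_k$. ∎

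**Lemma 3.** Fix one of the examples. Fix a compact set of tunings of either algorithm on which its error is positive. Replace $P$ by $(1-\varepsilon)P+\varepsilon\mathbf 1\rho^\top$, keeping the features and the function $r(s,s')$. For small $\varepsilon>0$, the new instance satisfies Assumptions 1–3, and each of these errors changes by a factor of at most two.

*Proof.* The new chain has positive entries, and $\rho$ and $B$ are unchanged. The matrix $A$ is invertible at $\varepsilon=0$. Hence $\theta^\star$ is continuous in $\varepsilon$, and the errors are jointly continuous in $\varepsilon$ and the tuning. Compactness finishes the proof. ∎

For fixed $N$ and $M$, both classes of $(\eta,w)$ are compact, as is the set of $(\gamma,\lambda)$ allowed by Assumption 4. It therefore suffices to analyse the reducible examples.

### 6.2 Two-sided bound for regularised TD (Proof of Theorem 1)

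**Step 1: Bias.** We have $\mathbb E\hat\theta_t-\theta_\lambda=-C^t\theta_\lambda$. By (1), for $t\ge N$ this has norm at most
$$\lambda^3\|Au\|\le\lambda\|u\|/8.$$
Since $\theta^\star-\theta_\lambda=\lambda u$, the squared bias in (3) is $\asymp\lambda^2\|u\|^2$.

**Step 2: Transient noise.** Here $\zeta_k-\epsilon_k=\tilde a_kC^{k-1}\theta_\lambda$. Lemma 1(b) and Minkowski's inequality give
$$\mathbb E\|G_kx\|^2\le\omega^{2(N+1-k)_+}\|x\|^2.$$
Therefore
$$\sum_{k=1}^{2N}\gamma^2\mathbb E\|G_k(\zeta_k-\epsilon_k)\|^2\le8\gamma^2N\omega^{2N}\|\theta_\lambda\|^2\le8\lambda^2\|u\|^2. \tag{5}$$
The last step uses $\gamma N\omega^N\le1/\lambda$, $\omega^N\le\lambda^3$ and $\gamma\|\theta_\lambda\|^2\le\|u\|^2$.

**Step 3: Noise at the fixed point.** Summing a geometric series gives
$$\gamma F_k=\frac1N\big(C^{(N+1-k)_+}-C^{2N+1-k}\big)L^{-1}.$$
Thus $\|\gamma F_kx\|\le2\|L^{-1}x\|/N$. By (4), $\gamma^2\mathbb E\|G_kx\|^2\le4q(x)/N^2$ for every $k$.

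For $N<j\le5N/3+1$, we have $\|C^{2N+1-j}\|\le\lambda\le\frac14$, and so $\|\gamma F_jx\|\ge\frac3{4N}\|L^{-1}x\|$. For $N<k\le4N/3$, equation (4) now yields
$$\gamma^2\mathbb E\|G_kx\|^2\ge\frac9{16N^2}\Big(\|L^{-1}x\|^2+\gamma^2\sum_{0\le i\le N/3}\mathbb Eh(C^{i:1}x)\Big).$$
Let $i_0=\lfloor N/3\rfloor+1$. The part of $q(x)$ missing from the bracket is
$$\gamma\,\mathbb ES(C^{i_0:1}x)\le2\gamma\lambda^{-2}\omega^{2N/3}\|x\|^2\le\tfrac12\|x\|^2\le\tfrac92\|L^{-1}x\|^2 .$$
The bracket is thus at least $\frac2{11}q(x)$. There are at least $N/4$ such indices $k$, so
$$\sum_k\gamma^2\mathbb E\|G_k\epsilon_k\|^2\asymp\mathbb Eq(\epsilon)/N. \tag{6}$$

By (5), the variance in (3) and the sum in (6) are each at most twice the other plus $16\lambda^2\|u\|^2$. Adding the bias from Step 1 proves the theorem. ∎

### 6.3 Upper bounds on the gain (Proof of Theorems 2(a) and 3(a))

For unregularised TD, let
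$$\tau_t=\sum_{k\le t}\eta_k,\qquad m_t=\mathbb E\theta_t-\theta^\star=-\bar D^{t:1}\theta^\star .$$

**Proposition 1.** Let $\nu\ge\lambda$ and $\bar\eta=1/(\nu M)$. Suppose that $\eta_t\le\bar\eta$ for all $t$, with equality for $t>M$. With tail weights,
$$\mathsf R(\eta,w)\lesssim\Big(\nu^2+\frac1M\Big)\|u\|^2+\frac{\mathbb Eq(\epsilon)}M+\Delta,\qquad\Delta=\sum_{k=1}^{2M}\eta_k\big(\|m_{k-1}\|^2-\|m_k\|^2\big).$$

*Proof.* By (1), $\bar\eta\le1/(\lambda N)\le\gamma/4$. Also $\lambda\tau_{2M}\le2$.

**Step 1: The matrices $F_k$.** With $k'=\max\{k,M+1\}$,
$$F_kA=\nu\big(I-(I-\bar\eta A)^{2M+1-k'}\big)\bar D^{k':k+1}.$$
Lemma 1(b) gives $\|F_kA\|\le2\nu$ and $\|F_k\|\le1$. Hence $\|F_kL\|\le3\nu$, that is,
$$\|F_kx\|\le3\nu\|L^{-1}x\|. \tag{7}$$
In particular, the bias $-F_0\theta^\star$ has norm at most $3\nu\|u\|$.

**Step 2: Changing the step-size.** By definition, $S(x)=\gamma h(x)+\mathbb ES(C_1x)$. For $\eta\le\bar\eta$, put $c=\eta\omega/\gamma\in[0,1]$. Then
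$$I-\eta a_1=(1-c)I+c\,\omega^{-1}C_1.$$
Convexity of $S$ gives
$$\mathbb ES((I-\eta a)x)\le(1-c)S(x)+c\,\omega^{-2}\big(S(x)-\gamma h(x)\big)\le e^{3\lambda\eta}S(x)-\eta h(x),$$
because $c(\omega^{-2}-1)\le2\lambda\eta/\omega\le3\lambda\eta$.

Apply this at time $j$, multiply by $e^{3\lambda(\tau_{2M}-\tau_j)}\ge1$, and sum over $j>k$. The sum telescopes to
$$\sum_{j>k}\eta_j\,\mathbb Eh(D^{j-1:k+1}x)\le e^6S(x).$$
Together with (4) and (7), this yields
$$\eta_k^2\,\mathbb E\|G_kx\|^2\le\frac9{M^2}\big(\|L^{-1}x\|^2+e^6\bar\eta S(x)\big)\lesssim\frac{q(x)}{M^2}. \tag{8}$$

**Step 3: The variance.** Write $\zeta_k=\epsilon_k-\lambda\tilde a_ku-\tilde a_km_{k-1}$, and bound the three contributions to (3) separately. By (8), the first is $\lesssim\mathbb Eq(\epsilon)/M$.

For the other two, use $\mathbb E\|G_kx\|^2\le\|x\|^2$. The second is at most
$$2M\bar\eta^2\cdot4\lambda^2\|u\|^2\le8\|u\|^2/M.$$
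By Lemma 1(a) and (b), the third is at most $2\sum_k\eta_k^2\mathcal E(m_{k-1})\le2\Delta$. ∎

*Proof of Theorem 2(a).* Take $\nu=\max\{\lambda,M^{-1/3}\}$ and $\eta_t=\bar\eta$. Then $\Delta\le\bar\eta\|\theta^\star\|^2\le9M^{-2/3}\|u\|^2$. Proposition 1 and Theorem 1 give
$$\mathsf R(\eta,w)\lesssim\mathsf R_{\rm reg}+M^{-2/3}\|u\|^2 .$$
Finally, $\|u\|^2\lesssim\mathsf R_{\rm reg}/\lambda^2$ by Theorem 1. ∎

*Proof of Theorem 3(a).* Take $\nu=\lambda$ and set $\eta_0=1/M$. The increment $\eta_k-\eta_{k-1}$ is at most $\eta_k\log(1/\lambda)/M$ for $k\le M$, and is zero afterwards. Summation by parts gives
$$\Delta\le\frac{\|\theta^\star\|^2}M+\frac{\log(1/\lambda)}M\sum_{k\le M}\eta_k\|m_{k-1}\|^2 .$$
Since $m_k=-L\bar D^{k:1}u$, Lemma 1(c) and then (b) give
$$\sum_{k\le M}\eta_k\|m_{k-1}\|^2\le3\sum_{k\le M}\eta_k\mathcal E(\bar D^{k-1:1}u)+\lambda^2\tau_M\|u\|^2\le4\|u\|^2 .$$
Hence $\mathsf R(\eta,w)\lesssim\mathsf R_{\rm reg}+\|u\|^2\log(1/\lambda)/M$, and we conclude as before. The second inequality in (a) follows from Assumption 4. ∎

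### 6.4 Lower bound for non-increasing step-sizes (Proof of Theorem 2(b) and (c))

First, both gains are at least $\frac14$, for every $\beta$. Take a single state with $\phi=(4M)^{-1/2}$ and $r=(1-\beta)\phi$, so that $\theta^\star=1$. All unregularised iterates lie in $[0,\frac12]$, and all regularised iterates lie in $[0,1)$.

In view of part (a), it remains to prove the next two propositions.

**Proposition 2.** In Examples 1 and 2, $\mathsf R(\eta,w)\gtrsim\kappa^2$ for every non-increasing $\eta$ and every $w$.

*Proof.* In Example 1, $\theta^\star=\theta^\circ$. In Example 2, $\mathbb E[g\phi]=\lambda\theta^\circ$, so
$$\theta_\lambda=\theta^\circ,\qquad u=(4,4,0,\dots,0),\qquad\theta^\star=\theta^\circ+\lambda u. \tag{9}$$
In both cases $1\le\theta^\star_1\le2$ and $\theta_2^\star\ge\kappa$. By (2), the group coordinates of $\mathbb E\theta_t$ vanish, and
$$0\le\mathbb E\theta_{t,1}\le\tau_t/2,\qquad0\le\mathbb E\theta_{t,2}\le\theta_2^\star\min\{1,\kappa\tau_t/4\}.$$

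**Step 1: Cases with large bias.** Let $\tau=\tau_{2M}$. If $\tau\le2/\kappa$, the second coordinate has bias at least $\kappa/2$, and we are done.

Suppose then that $\tau>2/\kappa$, and let $j$ be the first index with $\tau_j\ge1$. If $\sum_{t\ge j}w_t\le\frac12$, the second coordinate has bias at least $\frac{15}{32}\kappa$. We may therefore also assume $\sum_{t\ge j}w_t>\frac12$.

**Step 2: The early steps are large.** Monotonicity gives $\tau\le1+2M\eta_j$, so $\eta_j\ge\tau/(4M)$. Hence
$$\sum_{k\le j}\eta_k^2\ge\eta_j\tau_j\ge\frac\tau{4M}. \tag{10}$$

**Step 3: They inject noise into every group coordinate.** Fix $k\le j$ and let $x=\mathbb E\theta_{k-1}$, so that $x_1\le\frac12$. We have $f(x)=\delta\phi$, where
$$\delta=\tfrac12(\sigma-\beta\sigma')(1-x_1)+\tfrac{\sqrt\kappa}2(\xi-\beta\xi')(\kappa-x_2)+g .$$
Given the group, $\delta$ is a linear combination of four independent signs. In Example 1, the coefficient of $\sigma$ is at least $\frac14$. In Example 2, the coefficient of $\sigma'$ has modulus at least $\frac3{16}$. The coordinate of $\zeta_k$ for group $i$ thus has second moment $\gtrsim p_i$.

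**Step 4: Enough groups retain this noise.** Call group $i$ *slow* if $(1-\beta)p_i\tau\le2$. The matrix $F_k$ is diagonal. For $k\le j$, its entry for a slow group is at least
$$\Big(\sum_{t\ge j}w_t\Big)\Big(1-\frac{(1-\beta)p_i\tau}4\Big)\ge\frac14 .$$

The slow groups have total probability at least $1/(\kappa\tau)$. In Example 1, every group is slow because $\tau\le2M$. In Example 2, $p_n\le\kappa^2\le2/(\kappa\tau)<1$, so some $p_i$ lies in the interval $(1/(\kappa\tau),2/(\kappa\tau)]$.

Lemma 2 and (10) now give
$$\mathsf R(\eta,w)\ge\sum_{k\le j}\eta_k^2\,\mathbb E\|F_k\zeta_k\|^2\gtrsim\frac\tau M\cdot\frac1{\kappa\tau}=\kappa^2 .\qquad∎$$

**Proposition 3.** In Example 1, $\mathsf R_{\rm reg}\lesssim\lambda^2+1/N$. In Example 2 with $M\le\lambda N^2$, $\mathsf R_{\rm reg}\lesssim\lambda^2$.

*Proof.* In both examples $\|u\|^2\le32$. In Example 1, $f(\theta^\star)=0$ identically, so $\epsilon=\lambda\tilde au$. Lemma 1(d) gives $\mathbb Eq(\epsilon)\le8\|u\|^2$, and Theorem 1 applies.

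For Example 2, we must show that $\mathbb Eq(\epsilon)\lesssim\lambda^2N$.

**Step 1: Two sums.** Let $\ell_i=\kappa p_i/4+\lambda$ be the entry of $L$ for group $i$. Then
$$p_i\ell_i^{-2}\le\min\{16/(\kappa^2p_i),\ p_i/\lambda^2\}.$$
Summing geometric series, with a split at $p_i=\lambda/\kappa$ for the first bound, gives
$$\sum_ip_i\ell_i^{-2}\lesssim\frac1{\kappa\lambda},\qquad\sum_{i\in U}p_i\ell_i^{-2}\lesssim\frac1{\kappa^2p_*}. \tag{11}$$

**Step 2: A bound on $q$.** On group $i$, we have $\|L^{-1}\phi\|^2\le c_i$, where $c_i=5/\kappa+\ell_i^{-2}$. Let $\bar c=\sum_ip_ic_i$, which is $\lesssim1/(\kappa\lambda)$ by (11).

For $x=(x_1,x_2,y_1,\dots,y_n)$, define
$$V(x)=4\bar c\,(x_1^2+x_2^2)+2\kappa\sum_i(c_i+\bar c)y_i^2,$$
and let $V(\cdot,\cdot)$ be the associated bilinear form. Put $X=x_1^2+\kappa x_2^2$. Since $\gamma,\kappa\le\frac14$, on group $i$ we have
$$c_i+\gamma V(\phi)\le\tfrac32c_i+\tfrac12\bar c,\qquad\mathbb E\big[((\phi-\beta\phi')^\top x)^2\mid i\big]\le\tfrac12X+\tfrac14\kappa^2y_i^2 .$$
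Using $h(x)\le\mathbb E\|L^{-1}ax\|^2$, we obtain
$$h(x)+\gamma\,\mathbb EV(ax)\le\bar cX+\tfrac12\kappa^2\sum_ip_i(c_i+\bar c)y_i^2=V(x,Ax).$$
The matrices $C$ and $A$ are diagonal, and $C^2\preceq I-\gamma A$. Therefore
$$\mathbb EV(C_1x)\le V(x)-\gamma V(x,Ax)+\gamma^2\mathbb EV(ax)\le V(x)-\gamma h(x).$$
Telescoping gives $S\le V$. Since $(\kappa/4+\lambda)^2\ge\kappa\lambda$, it follows that
$$q(x)\lesssim\frac{x_1^2+x_2^2}{\kappa\lambda}+\sum_i\big(\ell_i^{-2}+\lambda^{-1}\big)y_i^2. \tag{12}$$

**Step 3: The noise.** By (9), $\epsilon=g\phi-\lambda\theta^\circ$. We have $p_*\ge\kappa>p_n$ and $Z\ge1-2p_*\ge\frac12$. The first two coordinates of $\epsilon$ have second moments at most
$$\lambda^2\Big(\frac{1+\kappa}Z-1\Big)\le6\lambda^2p_*\qquad\text{and}\qquad\frac{\lambda^2\kappa(1+\kappa)}Z\le3\lambda^2p_*,$$
respectively. The coordinate for group $i$ has second moment at most $5\lambda^2p_i\mathbf 1\{i\in U\}$. By (12),
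$$\mathbb Eq(\epsilon)\lesssim\frac{\lambda p_*}\kappa+\lambda+\lambda^2\sum_{i\in U}p_i\ell_i^{-2}.$$
The first two terms are each at most $\lambda^2N$. For the last sum, we use (11) in two cases.

- If $\kappa\lambda N\ge\frac14$, the sum is $\lesssim1/(\kappa\lambda)\le4N$.
- Otherwise $p_*=\kappa\lambda N$, and the sum is $\lesssim M/(\lambda N)\le N$.

Hence $\mathbb Eq(\epsilon)\lesssim\lambda^2N$, and Theorem 1 completes the proof. ∎

### 6.5 Lower bound for arbitrary step-sizes (Proof of Theorem 3(b))

**Step 1: The matrix $A$.** In Example 3, $A$ is block diagonal. Within each block, it does not couple the sign coordinate with the cycle coordinates. Its entry for the sign coordinate of block $l$ is
$$\frac p2\Big(1-\beta+\frac{2\beta}{T_{l+1}}\Big)\in\Big[\frac p{2T_{l+1}},\ \frac{3p}{2T_{l+1}}\Big]. \tag{13}$$
On the cycle coordinates it equals $\frac p4(I-\beta Q_l^\top)$, where $Q_l$ is the rotation by $\alpha_l$. This matrix is normal, with eigenvalues $\frac p4(1-\beta e^{\pm\mathrm i\alpha_l})$. Moreover,
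$$1-\beta\cos\alpha_l\le\frac1M+\frac{\alpha_l^2}2\le\frac{21}{T_l},\qquad|1-\beta e^{\mathrm i\alpha_l}|^2\ge4\beta\sin^2\frac{\alpha_l}2\gtrsim\frac1{T_l}. \tag{14}$$
Since $f(\theta^\star)=0$ identically, $\epsilon=\lambda\tilde au$. For the same reason, unregularised TD has $\zeta_k=-\tilde a_km_{k-1}$.

**Step 2: Regularised TD.** Let $u^{(l)}$ and $L_l$ be the restrictions of $u$ and $L$ to block $l$. By (13), $\|u^{(0)}\|\le2p^{-3/2}$. For $l\ge1$, the vector $u^{(l)}$ lies in the cycle coordinates, and (14) gives $\|u^{(l)}\|\lesssim1/p$. Hence $\|u\|^2\lesssim p^{-3}$.

For every $l$, (13) and (14) also give
$$\mathcal E(u^{(l)})\lesssim\frac p{T_l}\|u^{(l)}\|^2,\qquad\|L_l^{-1}\|^2\lesssim\frac{NT_l}{p^2}.$$
The second bound uses $T_{l+1}^2=NT_l$ when $l<J$. When $l=J$, it uses $\lambda^{-2}\le N^2\le2NT_J$.

Each block of coordinates is invariant under $a$, and $au=au^{(l)}$ on a sample from block $l$. Lemma 1(d) and (a) yield
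$$\mathbb Eq(\epsilon)\le\lambda^2\,\mathbb Eq(au)\le4\lambda^2\sum_l\|L_l^{-1}\|^2\,\mathcal E(u^{(l)})\lesssim\frac{\lambda^2N\|u\|^2}p .$$
By Theorem 1, $\mathsf R_{\rm reg}\lesssim\lambda^2p^{-4}\lesssim\lambda^2(\log\log N)^4$.

**Step 3: Unregularised TD.** Fix any $\eta$ and $w$. Divide the weight among the time scales by setting
$$v_0=\sum_{t:\ p\tau_t<T_1}w_t,\qquad v_l=\sum_{t:\ T_l\le p\tau_t<T_{l+1}}w_t\quad(1\le l\le J).$$
Since $p\tau_t\le M/2<T_{J+1}$, these numbers sum to one. We show that block $l$ contributes $\gtrsim v_l^2/(pM)$ to the lower bound in Lemma 2. Throughout, we use $1-x\ge e^{-2x}$ for $0\le x\le\frac12$.

In block $0$, all the mean errors $m_t$ have the same sign. By (13), those with $p\tau_t<T_1$ have modulus at least $e^{-3}(pN)^{-1/2}$. The squared bias in this block is therefore at least $e^{-6}v_0^2/(pM)$.

Now let $l\ge1$ with $v_l>0$, and let $j$ be the first index with $p\tau_j\ge T_l$. Write $m^{(l)}_t$ for the cycle coordinates of $m_t$ in block $l$. The sign coordinate of $m_t$ in this block is zero. For $k\le j$, we have $p\tau_{k-1}<T_l$, so (14) gives
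$$\|m^{(l)}_{k-1}\|\ge T_l^{-1/2}\prod_{t<k}\Big(1-\frac{p\eta_t}4(1-\beta\cos\alpha_l)\Big)\ge e^{-11}T_l^{-1/2}.$$
Thus the sign coordinate of $\zeta_k$ in block $l$ has second moment
$$\frac p8\,|1-\beta e^{\mathrm i\alpha_l}|^2\,\|m^{(l)}_{k-1}\|^2\gtrsim\frac p{T_l^2}.$$

On this coordinate, $F_k$ acts as a scalar that is a sum of non-negative terms. Keeping only the indices $t$ counted in $v_l$ and using (13), we see that this scalar is at least $e^{-3}v_l$. By the Cauchy–Schwarz inequality,
$$\sum_{k\le j}\eta_k^2\ge\frac{\tau_j^2}{2M}\ge\frac{T_l^2}{2p^2M}.$$
This coordinate therefore contributes $\gtrsim v_l^2/(pM)$ to $\sum_k\eta_k^2\,\mathbb E\|F_k\zeta_k\|^2$.

Summing over the blocks, and using $\sum_lv_l^2\ge1/(J+1)=p$, we obtain
$$\mathsf R(\eta,w)\gtrsim\frac1{pM}\sum_{l=0}^Jv_l^2\ge\frac1M .$$

Lemma 3 makes the instance irreducible without changing $B$ or the value function. This proves (b). The bounds on $\mathsf G_{\rm all}$ follow from (a), (b) and the single-state instance of Section 6.4. ∎

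## 7 Conclusions

Regularisation can reduce the error of tail-averaged TD by a polynomial factor, because it erases sampling noise left by the initial transient. We found the exact order of the largest such factor against non-increasing step-sizes, and its order up to logarithms against arbitrary ones. Under the step-size condition of [14], a warm-up recovers the whole benefit. With larger step-sizes, there are instances on which no schedule does.

The results concern i.i.d. samples, deterministic step-sizes, non-negative weights, and runs that satisfy Assumption 4. Closing the logarithmic gap in Theorem 3 and treating Markov sampling remain open.
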